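# On the Spectral Gap of Consensus Moments in Directed Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equal-neighbor consensus on a connected graph whose directed links are activated independently at each step, with a probability in $(0,1)$ that depends only on the receiving agent. The moments of the state evolve under the expected Kronecker powers of the random weight matrix. We prove that all of these matrices have the same second largest eigenvalue modulus $\lambda$ as the expected weight matrix itself, for every such graph and every choice of the probabilities. The proof shows that the mean-square convergence factor $\rho$ satisfies $\lambda^2\le\rho<\lambda$. Large complete graphs approach the upper bound. For bounded degrees and probabilities bounded away from zero, we show that $\rho=\lambda^2+O((1-\lambda)^{3/2})$, with an optimal exponent. The identity can fail when the probabilities depend on the link and not only on its receiver.

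## I. Introduction

Repeated local averaging is a basic mechanism of multi-agent coordination [1] and of opinion formation [2]. When the communication links switch at random, independently over time, connectivity in expectation gives agreement almost surely [3]. The speed of agreement is usually measured in mean square, and is governed by the $n^2\times n^2$ matrix $R=\mathbb E[W_k\otimes W_k]$, where $W_k$ is the weight matrix at time $k$ [4].

Preciado, Tahbaz-Salehi and Jadbabaie [5] analyze a model on an arbitrary connected graph in which agent $i$ hears each neighbor independently with probability $p_i$, and averages what it hears together with its own value. They compute the mean of the consensus value. To bound its variance, they treat $R$ as a perturbation of $Q=\mathbb EW_k\otimes\mathbb EW_k$, whose spectrum is accessible. This perturbation need not be small, which suggests a question that [5] does not raise: *how much of the spectral gap of $Q$ is lost in passing to $R$?*

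Several related results are known. For symmetric gossip the weight matrices are orthogonal projections, and Boyd *et al.* [6] use this to bound the mean-square factor by the second eigenvalue of $\mathbb EW_k$. For symmetric link failures with fixed weights, Patterson *et al.* [7] obtain asymptotic expressions for small failure probabilities and for large networks. Directed models have been solved when all agents are interchangeable [8], [9].

In probability theory, equality between one-particle and many-particle gaps is called an Aldous-type identity, after the conjecture proved in [10]. Such identities hold for averaging processes whose updates all preserve one probability vector [11], [12]. The closest result we know is due to Kim, Quattropani and Sau [13, Theorem 2.8]. It covers nonreversible continuous-time dynamics in which one pair of nodes interacts at a time, and it yields the gap identity for the continuous-time limit of our model, where all $p_i$ tend to zero. For fixed $p_i$, however, all agents update simultaneously and use overlapping neighborhoods. The weight matrices are in general not projections, and they have no common invariant distribution.

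In this paper, we show that none of the gap is lost. For every connected graph and all $p_i\in(0,1)$, every matrix $\mathbb E[W_k^{\otimes m}]$ has the same second largest eigenvalue modulus $\lambda$ as $\mathbb EW_k$ (Theorem 6). More precisely, the mean-square factor lies in $[\lambda^2,\lambda)$. As a consequence, the law of each agent's state approaches the law of the consensus value at rate $O(\lambda^k)$ on twice continuously differentiable test functions. We also determine the mean-square gap to leading order as $\lambda\to1$, when the degrees are bounded and the probabilities are bounded away from zero (Theorem 8).

Section II fixes the model, and Section III studies the first two moments of one update. Section IV proves the main results. Section V gives examples on sharpness and on the role of the assumptions, and Section VI lists open questions. Two binomial inequalities are proved in the Appendix.

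## II. Consensus Over Randomly Activated Directed Links

We use the model of [5]. Let $G_c$ be a connected simple undirected graph on $n\ge2$ nodes, with degrees $d_i$, and write $j\sim i$ for adjacency. Fix $p_i\in(0,1)$ and put $q_i=1-p_i$. At time $k$, each $j\sim i$ belongs to a random set $\mathcal N_i(k)$ with probability $p_i$, independently over ordered pairs and times. The update is
$$x_i(k)=\frac{x_i(k-1)+\sum_{j\in\mathcal N_i(k)}x_j(k-1)}{1+|\mathcal N_i(k)|}.\tag{1}$$
Thus $x(k)=W_kx(k-1)$, where the $W_k$ are i.i.d. stochastic matrices with independent rows. Let $W=[w_{ij}]$ be a generic copy, and let $P=\mathbb EW$. By [3], all states converge almost surely to a common random value $x^*$.

In a fixed basis whose first vector is $\mathbf 1$, we have
$$W=\begin{pmatrix}1&*\\0&\bar W\end{pmatrix}.\tag{2}$$
Let $\lambda$ be the spectral radius of $\mathbb E\bar W$. This is the second largest eigenvalue modulus of both $P$ and $Q$. Since $P$ is irreducible with positive diagonal, the gap $g=1-\lambda$ is positive.

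The *mean-square factor* $\rho$ is the spectral radius of $\mathbb E[\bar W\otimes\bar W]$. With $\bar\Phi_k=\bar W_k\cdots\bar W_1$, independence gives
$$\big(\mathbb E[\bar W^{\otimes m}]\big)^k=\mathbb E[\bar\Phi_k^{\otimes m}].\tag{3}$$
For $m=2$, the number $\mathbb E\|\bar\Phi_k\|_F^2$ is a sum of entries of this matrix, and it bounds the modulus of every entry. Hence
$$\rho=\lim_{k\to\infty}\big(\mathbb E\|\bar\Phi_k\|_F^2\big)^{1/k}\ge\lambda^2,\tag{4}$$
where the inequality is Jensen's.

A *disagreement form* is a positive semidefinite quadratic form that vanishes exactly on the constant vectors. Any two such forms are comparable. By (4), $\rho$ is therefore the worst-case exponential decay factor of $\mathbb EY(x(k))$ for every disagreement form $Y$.

## III. Moment Analysis of a Single Update

### A. The Expected Matrix

Write $M_i=P_{ii}$ and $h_i=1-M_i$. By symmetry, $P_{ij}=\mu_i:=h_i/d_i$ for every $j\sim i$. Define
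$$\ell_i=M_i-\mu_i=1-(d_i+1)\mu_i.$$
Conditioning on one link, with $X\sim\mathrm{Bin}(d_i-1,p_i)$, gives
$$\mu_i=p_i\,\mathbb E\frac1{2+X},\qquad \ell_i=q_i\,\mathbb E\frac1{1+X}.\tag{5}$$
In particular, $0<\ell_i<1$ and $p_i/(d_i+1)\le\mu_i\le1/2$.

As in [5], the stationary distribution of $P$ is $\pi_i=\kappa/\mu_i$, where $\kappa$ is a normalizing constant. Indeed, $\pi_iP_{ij}=\kappa$ on every edge, so $P$ is self-adjoint for $\langle x,z\rangle_\pi=\sum_i\pi_ix_iz_i$. The disagreement form
$$D(x)=\sum_i\pi_i(x_i-\pi^Tx)^2$$
thus satisfies $D(Px)\le\lambda^2D(x)$.

By the spectral theorem, each node $j$ has a nonnegative measure $\sigma_j$ on $[-\lambda,\lambda]$, of mass $1-\pi_j$, such that
$$(P^t)_{jj}=\pi_j+\int s^t\,d\sigma_j,\qquad D(P^te_j)=\pi_j\int s^{2t}\,d\sigma_j.\tag{6}$$
Here $e_j$ is the $j$th coordinate vector. Since $\int(1-s)\,d\sigma_j=h_j$, we obtain
$$M_j\le\lambda+g\pi_j,\quad\text{equivalently}\quad g(1-\pi_j)\le h_j,\tag{7}$$
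$$(P^2)_{jj}\le\lambda^2+(1-\lambda^2)\pi_j,\tag{8}$$
$$(P^t)_{jj}-(P^{t+1})_{jj}\le\lambda^th_j.\tag{9}$$

**Lemma 1.** *We have $\lambda>0$, and at most one node satisfies $\ell_i>\lambda$.*

*Proof.* For $i\ne j$, take $x\neq0$ supported on $\{i,j\}$ with $\pi^Tx=0$. Using $\pi_iM_i=\pi_i\ell_i+\kappa$, we get
$$\lambda\|x\|_\pi^2\ge\langle x,Px\rangle_\pi\ge\pi_i\ell_ix_i^2+\pi_j\ell_jx_j^2+\kappa(|x_i|-|x_j|)^2.$$
Hence $\lambda\ge\min(\ell_i,\ell_j)>0$. ∎

We call a node with $\ell_i>\lambda$ *exceptional*. Such a node can exist: for $n=2$, we have $\ell_i=q_i$ and $\lambda=(q_1+q_2)/2$.

### B. Variance of an Agent's Update

For a deterministic vector $x$, define
$$N_i(x)=\operatorname{var}\big((Wx)_i\big),\qquad V_i(x)=\sum_jP_{ij}x_j^2-(Px)_i^2.$$
Both forms vanish exactly when $x$ is constant on $i$ and its neighbors. Stationarity of $\pi$ gives
$$\sum_i\pi_iV_i(x)=D(x)-D(Px).\tag{10}$$

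**Lemma 2.** *For each node $i$ there is a number $b_i$ with*
$$(1+\ell_i)^{-2}\le b_i\le(1+\ell_i)^{-1}\tag{11}$$
*such that, for all $x$,*
$$N_i(x)=a_iV_i(x)-c_i(x-Px)_i^2,\tag{12}$$
*where*
$$a_i=\frac{1-b_i(1-\ell_i)}2,\qquad c_i=\frac{1-b_i(1+\ell_i)}2.\tag{13}$$
*Moreover,*
$$\frac{\ell_i}{1+\ell_i}\le a_i\le\frac12,\qquad 0\le c_i\le\frac{\ell_i}{2(1+\ell_i)}\le\frac{a_i}2,\tag{14}$$
$$N_i(e_j)\ge\tfrac12a_i\mu_i(1+\ell_i)\qquad\text{for }j\sim i.\tag{15}$$

*Proof.* Drop the index $i$ from the parameters. Put $S_1=\sum_{j\sim i}(x_j-x_i)$ and $S_2=\sum_{j\sim i}(x_j-x_i)^2$. Then $(Px-x)_i=\mu S_1$ and $V_i=\mu S_2-\mu^2S_1^2$.

If $d=1$, then $\ell=q$, $N_i=pqS_2/4$ and $V_i=p(1+q)S_2/4$. So (12) holds with $b=1/(1+\ell)$, for which $c=0$.

If $d\ge2$, take distinct neighbors $j,l$ and set $\beta=\mathbb E[w_{ij}w_{il}]$ and $\alpha=\mathbb Ew_{ij}^2-\beta$. Then
$$N_i=\alpha S_2+(\beta-\mu^2)S_1^2.$$
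This is (12) with $a=\alpha/\mu$, $b=\beta/\mu^2$ and $c=1-a-b$. The row sums to one and $w_{ij}w_{ii}=w_{ij}^2$, so
$$\mu=\mathbb E\Big[w_{ij}\sum_lw_{il}\Big]=2(\alpha+\beta)+(d-1)\beta.$$
Dividing by $\mu$ gives $1=2a+(1-\ell)b$, which yields (13). The bounds (11) are proved in the Appendix.

Substituting (11) into (13) gives (14). Finally, $N_i(e_j)=a\mu(1-\mu)-c\mu^2$. For $d\ge2$, (15) follows from $c\le a/2$ and $3\mu\le1-\ell$. For $d=1$, it follows from $c=0$ and $2\mu=1-\ell$. ∎

## IV. Spectral Gap of the Kronecker Moments

The entries of $Wx-Px$ are independent and centered. Every quadratic form $Y$ therefore satisfies
$$\mathbb EY(Wx)=Y(Px)+\sum_jY(e_j)N_j(x).\tag{16}$$
Taking $Y=D$ and using $N_j\le V_j/2$ with (10) gives $\rho\le(1+\lambda^2)/2$. This comparison of noise with dissipated disagreement is in the spirit of [14]. The resulting bound always exceeds $\lambda$, so we need a better Lyapunov function.

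### A. Reduction to a Nonnegative Matrix

For $r>\lambda^2$, define the $n\times n$ nonnegative matrix
$$K_{ij}(r)=\sum_{t\ge0}r^{-t-1}N_i(P^te_j).$$
The series converges because $N_i$ is unchanged by adding a constant vector. The entry $K_{ij}$ measures the noise generated at node $i$ by a disturbance at node $j$. The following is a version of the mean-square small-gain theorem [15], and we include its short proof.

**Lemma 3.** *Let $r>\lambda^2$ and let $y$ be a positive vector. If $y^TK(r)<y^T$ in every entry, then $\rho<r$. If $y^TK(r)\ge y^T$ in every entry, then $\rho\ge r$.*

*Proof.* By connectivity, any combination of all the $N_i$ with positive coefficients is a disagreement form. Hence so is
$$Y(x)=\sum_{t\ge0}r^{-t-1}\sum_iy_iN_i(P^tx).$$
We have $Y(e_j)=(y^TK(r))_j$ and $Y(Px)=rY(x)-\sum_jy_jN_j(x)$. By (16),
$$\mathbb EY(Wx)=rY(x)-\sum_j\big[y_j-(y^TK(r))_j\big]N_j(x).$$
In the first case the last sum is a disagreement form, so it is at least $\varepsilon Y(x)$ for some $\varepsilon>0$. In the second case it is nonpositive. Iteration proves both claims. ∎

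Through the proof of Theorem 6, we fix
$$K=K(\lambda),\qquad y_i=\pi_i/a_i.$$
These weights cancel the coefficients $a_i$ in (12), so that each column sum can be bounded using the parameters of a single node.

**Lemma 4.** *Let $\phi_j(z)=z\,[a_j(1+\lambda)-c_jgz]/\lambda$. Then*
$$(y^TK)_j\le y_j\,\phi_j(1-\pi_j).$$
*The function $\phi_j$ is strictly increasing on $[0,1]$, and*
$$\phi_j(1)=1-b_j(\lambda-\ell_j)/\lambda.\tag{17}$$

*Proof.* Put $v_t=D(P^te_j)$ and $u_t=(P^t)_{jj}-(P^{t+1})_{jj}$. Apply (12) and (10), and discard the nonpositive terms containing $c_i$ for $i\ne j$. This gives
$$(y^TK)_j\le\sum_{t\ge0}\lambda^{-t-1}(v_t-v_{t+1})-y_jc_j\sum_{t\ge0}\lambda^{-t-1}u_t^2.$$
Since $v_t\le\lambda^{2t}v_0$ and $v_0=\pi_j(1-\pi_j)$, the first sum equals
$$\frac{v_0}\lambda+g\sum_{t\ge1}\lambda^{-t-1}v_t\le\frac{1+\lambda}\lambda\,\pi_j(1-\pi_j).$$
Since $\sum_tu_t=1-\pi_j$ and $\sum_t\lambda^{t+1}=\lambda/g$, Cauchy–Schwarz bounds the second sum from below by $g(1-\pi_j)^2/\lambda$. This proves the inequality.

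Monotonicity follows from $2c_j\le a_j$. Formula (17) follows from $a_j-c_j=b_j\ell_j$ and $a_j+c_j=1-b_j$. ∎

If there is no exceptional node, Lemmas 3 and 4 already give $\rho<\lambda$.

### B. The Exceptional Node

Suppose that node $o$ is exceptional. In this subsection and in the proof of Theorem 6, the symbols $M,h,\mu,\ell,a,c$ without an index refer to $o$. Put $\eta=\ell-\lambda>0$, so that
$$M=\lambda+\eta+\mu,\qquad g=h+\eta+\mu.\tag{18}$$
Let $\operatorname{av}$ denote the uniform average over the neighbors $j$ of $o$, and define
$$F=\operatorname{av}(\lambda-\ell_j),\qquad U=\operatorname{av}\big(g\pi_j(\lambda-\ell_j)\big).$$
By Lemma 1, $0\le\lambda-\ell_j\le\lambda$ for these nodes. The next lemma shows that an excess at $o$ forces a margin at its neighbors.

**Lemma 5.** *We have $0\le U\le\min(\lambda\mu,\,hF)$. If $h\ge\lambda$, then*
$$\eta(h+2\lambda)\le2\lambda F+U.\tag{19}$$

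*Proof.* By (7), $\sum_{j\sim o}g\pi_j\le g(1-\pi_o)\le h$. Thus
$$\operatorname{av}(g\pi_j)\le\mu,\qquad g\pi_j\le h\quad(j\sim o),\tag{20}$$
which gives the bounds on $U$.

Let $\bar\mu=\operatorname{av}(\mu_j)$, so that $(P^2)_{oo}=M^2+h\bar\mu$. Inequality (9) with $t=1$ gives
$$\bar\mu\ge M-\lambda=\eta+\mu.\tag{21}$$
On the other hand, $\bar\mu\le\operatorname{av}(M_j)\le\lambda+\mu$ by (7) and (20). Hence $\eta\le\lambda\le h$.

Next, $(P^3)_{oo}=M(P^2)_{oo}+h\operatorname{av}\big((P^2)_{jo}\big)$. Inequality (9) with $t=2$ gives
$$\operatorname{av}\big((P^2)_{jo}\big)\ge M^2+h\bar\mu-\lambda^2.\tag{22}$$
For $j\sim o$, we also have
$$(P^2)_{jj}-(P^2)_{jo}=\sum_lP_{jl}(P_{lj}-P_{lo})\ge M_j\ell_j-\mu_j\ell.$$
The two terms on the right come from $l=j$ and $l=o$. Every other neighbor $l$ of $j$ contributes a nonnegative term, because $P_{lj}=\mu_l\ge P_{lo}$. Averaging over $j$ and using (8), (20) and (22), we obtain
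$$\operatorname{av}(M_j\ell_j)+M^2+\bar\mu(h-\ell)\le2\lambda^2+(1+\lambda)\mu.\tag{23}$$

By (7), $\lambda+M_j\le2\lambda+g\pi_j$. Using this, then (23), and then (21) with $h\ge\eta$, we conclude that
$$\begin{aligned}
2\lambda F+U&\ge\operatorname{av}\big((\lambda+M_j)(\lambda-\ell_j)\big)\\
&=\lambda^2+\lambda\bar\mu-\operatorname{av}(M_j\ell_j)\\
&\ge M^2-\lambda^2+\bar\mu(h-\eta)-(1+\lambda)\mu\\
&\ge(\eta+\mu)(1+\lambda-\eta)-(1+\lambda)\mu\\
&=\eta(h+2\lambda).\qquad∎
\end{aligned}$$

### C. The Spectral Gap Identity

**Theorem 6.** *Consider (1) on any connected graph with $n\ge2$ nodes, with any receiver probabilities $p_i\in(0,1)$. Then*
$$\lambda^2\le\rho<\lambda.$$
*For every $m\ge1$, the matrices $\mathbb E[W^{\otimes m}]$ and $(\mathbb EW)^{\otimes m}$ have the same eigenvalues of modulus greater than $\rho$, with the same algebraic multiplicities. In particular, the second largest eigenvalue modulus of $\mathbb E[W^{\otimes m}]$ equals $\lambda$.*

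*Proof.* The lower bound is (4). For the upper bound, it remains to treat the case of an exceptional node $o$. We lower the weights of all other nodes by setting
$$\tilde y_o=y_o,\qquad \tilde y_j=y_j\phi_j(1)\quad(j\ne o).$$
Lemmas 1 and 4 give $0<\tilde y\le y$ and, for $j\ne o$,
$$(\tilde y^TK)_j\le y_j\phi_j(1-\pi_j)<\tilde y_j.$$
By Lemma 3, it suffices to prove that $(\tilde y^TK)_o<y_o$.

For $j\sim o$ we have $K_{jo}\ge N_j(e_o)/\lambda$. By (17), (15) and (11),
$$(y_j-\tilde y_j)K_{jo}\ge\frac{\kappa\, b_j(1+\ell_j)(\lambda-\ell_j)}{2\lambda^2}\ge\frac{\kappa(\lambda-\ell_j)}{2\lambda^2(1+\lambda)}.$$
Sum over $j\sim o$, using $\kappa d_o=\pi_oh=y_oah$ and $a\ge\lambda/(1+\lambda)$. Since $1-\pi_o\le h/g<1$ by (7) and (18), Lemma 4 gives
$$\frac{(\tilde y^TK)_o}{y_o}\le\phi_o(h/g)-\frac{hF}{2\lambda(1+\lambda)^2}.$$
We must therefore show that
$$\Delta:=\lambda g\big[\phi_o(h/g)-1\big]<\tau F,\qquad\text{where }\tau=\frac{gh}{2(1+\lambda)^2}.\tag{24}$$

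From (13), $a(1+\ell)-c(1-\ell)=\ell$. Since $h=1-\ell-\mu$, it follows that $a(1+\lambda)-ch=\lambda+(1-a)\eta+c\mu$. Together with (18), this yields
$$\Delta=\eta\big[h(1-a)-\lambda\big]-\mu(\lambda-hc)\le\eta\gamma-\mu(\lambda-hc),\tag{25}$$
where $\gamma=h/(1+\lambda)-\lambda$.

If $\gamma\le0$, then $h<2\lambda$. Since $c\le1/4$, we get $\Delta<0$, and (24) holds.

If $\gamma>0$, then $h>\lambda$ and (19) applies. In particular, $\eta h\le2\lambda^2+\lambda\mu$, so
$$h\ell\le\lambda(h+2\lambda+\mu)=\lambda(1-\ell+2\lambda)<\lambda(1+\ell).$$
By (14), this implies $hc<\lambda/2$. Now (25) and Lemma 5 give
$$\Delta<\eta\gamma-\frac{\lambda\mu}2\le\frac{\gamma(2\lambda F+U)}{h+2\lambda}-\frac U2.$$
The right side is affine in $U\in[0,hF]$. Evaluating it at the endpoints gives
$$\Delta<F\max\Big\{\frac{2\lambda\gamma}{h+2\lambda},\ \gamma-\frac h2\Big\}.$$
The first entry is at most $\tau$, because
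$$4\lambda\gamma\le(\lambda+\gamma)^2=\frac{h^2}{(1+\lambda)^2}\qquad\text{and}\qquad\frac h{h+2\lambda}\le\frac g{1+\lambda}\le g.$$
The second entry equals $(1+\lambda)\tau-\lambda$, which is at most $\tau$ because $\tau\le1$. This proves (24), and hence $\rho<\lambda$.

We pass to higher moments by boundedness, following an idea used in [11], [13]. By (2), $\mathbb E[W^{\otimes m}]$ is similar to a block triangular matrix whose diagonal blocks are $\mathbb E[\bar W^{\otimes j}]$, each repeated $\binom mj$ times, for $0\le j\le m$. Products of stochastic matrices are uniformly bounded. For $j\ge2$, (3) thus gives
$$\big\|(\mathbb E[\bar W^{\otimes j}])^k\big\|_F\le\mathbb E\|\bar\Phi_k\|_F^j\le C_j\,\mathbb E\|\bar\Phi_k\|_F^2,$$
with $C_j$ independent of $k$. These blocks have spectral radius at most $\rho$. The corresponding blocks of $(\mathbb EW)^{\otimes m}$ have spectral radius $\lambda^j\le\rho$. The blocks with $j=0$ and $j=1$ are $1$ and $\mathbb E\bar W$ for both matrices, which proves the remaining claims. ∎

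The strict inequality $\rho<\lambda$ has a consequence for the distribution of the consensus value.

**Corollary 7.** *Under the assumptions of Theorem 6, for every deterministic $x(0)$, every node $i$ and every $f\in C^2(\mathbb R)$,*
$$\mathbb Ef(x_i(k))-\mathbb Ef(x^*)=O(\lambda^k).$$
*The constant may depend on the network, the probabilities, $x(0)$ and $f$.*

*Proof.* Fix $r\in(\rho,\lambda)$, and let $\omega_k=\max_ix_i(k)-\min_ix_i(k)$. Then $\mathbb E\omega_k^2=O(r^k)$. The sequence $\xi_k=\pi^Tx(k)$ is a bounded martingale with limit $x^*$. The numbers $x^*,\xi_k,\xi_{k+1}$ and all entries of $x(k)$ and $x(k+1)$ lie in one interval of length $\omega_k$.

Put $z_k=\mathbb E\big[f'(\xi_k)(x(k)-\xi_k\mathbf 1)\big]$. Taylor expansion at $\xi_k$ and the martingale property give
$$\mathbb Ef(x_i(k))-\mathbb Ef(x^*)=(z_k)_i+O(r^k).$$
Replacing $f'(\xi_{k+1})$ by $f'(\xi_k)$ in $z_{k+1}$ and conditioning on $x(k)$ gives $z_{k+1}=Pz_k+O(r^k)$. Since $\pi^Tz_k=0$, we have $\|z_{k+1}\|_\pi\le\lambda\|z_k\|_\pi+O(r^k)$. As $r<\lambda$, this implies $z_k=O(\lambda^k)$. ∎

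The rate is attained when $f(x)=x$, the vector $x(0)$ is a subdominant eigenvector of $P$, and $x_i(0)\ne0$.

### D. Slowly Mixing Networks

Theorem 6 determines the decay exponent $\log(1/\rho)$ within a factor of two. On slowly mixing sparse networks, we can locate it more precisely.

**Theorem 8.** *Under the assumptions of Theorem 6,*
$$0\le\rho-\lambda^2\le4(1-\lambda)^{3/2}\max_i\frac{d_i+1}{p_i}.$$
*Hence $(1-\rho)/(1-\lambda)\to2$ along every sequence of networks with $\lambda\to1$, bounded degrees, and probabilities bounded away from zero.*

*Proof.* Let $\mu_*=\min_i\mu_i$ and $r=\lambda^2+4g^{3/2}/\mu_*$. By (5), it suffices to prove $\rho<r$, and we may assume $r<1$. We first show that, for every $j$,
$$\int\frac{d\sigma_j}{1-s^2}\le\frac1{\mu_*\sqrt g}.\tag{26}$$

We use a standard path estimate. Let $\psi=\sum_{t\ge0}(P^te_j-\pi_j\mathbf 1)$. Then $\pi^T\psi=0$, $\psi_j=\int(1-s)^{-1}d\sigma_j>0$, and
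$$g\|\psi\|_\pi^2\le\langle\psi,(I-P)\psi\rangle_\pi=\kappa\sum_{\text{edges }\{u,v\}}(\psi_u-\psi_v)^2=\pi_j\psi_j.$$
The edge sum thus equals $\psi_j/\mu_j$. Since $\pi_u\ge2\kappa$, we also have $\sum_u\psi_u^2\le\psi_j/(2g\mu_j)$.

Take a simple path from $j$ to a node where $\psi\le0$. Telescoping $\max(\psi,0)^2$ along it and applying Cauchy–Schwarz gives
$$\psi_j^2\le\sum_{\text{path}}|\psi_u-\psi_v|\,(|\psi_u|+|\psi_v|)\le\Big(\frac{\psi_j}{\mu_j}\Big)^{1/2}\Big(\frac{2\psi_j}{g\mu_j}\Big)^{1/2}.$$
So $\int(1-s)^{-1}d\sigma_j\le\sqrt2/(\mu_*\sqrt g)$. By Gershgorin's theorem, every eigenvalue $s$ of $P$ satisfies $1+s\ge2\min_iM_i\ge2\mu_*$. Hence $\int(1+s)^{-1}d\sigma_j\le1/(2\mu_*)$. Averaging the two bounds proves (26).

By $N_i\le V_i/2$, (10) and (6),
$$(\pi^TK(r))_j\le\frac{\pi_j}2\int\frac{1-s^2}{r-s^2}\,d\sigma_j.$$
The integrand increases with $s^2$, so it is at most $(1-\lambda^2)/(r-\lambda^2)$. Therefore
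$$\frac{1-s^2}{r-s^2}=1+\frac{1-r}{r-s^2}\le1+\frac{(1-\lambda^2)^2}{(r-\lambda^2)(1-s^2)}\le1+\frac{\mu_*\sqrt g}{1-s^2}.$$
Now (26) gives $(\pi^TK(r))_j\le\pi_j(2-\pi_j)/2<\pi_j$, and Lemma 3 applies. ∎

## V. Examples

In each example all nodes have the same parameters, $\pi$ is uniform, and we apply Lemma 3 with $y=\mathbf 1$. When a node listens to two others with probability $p$, the forms $N_i$ and $V_i$ depend on three variables and have the same kernel. Thus $N_i\ge\delta V_i$ for a constant $\delta=\delta(p)>0$.

### A. Sharpness of the Bounds

On the complete graph, $P=\ell I+\mu\mathbf 1\mathbf 1^T$. Hence $\lambda=\ell$ and $K_{ij}(r)=\operatorname{var}(w_{ij})/(r-\lambda^2)$. Since $\sum_jw_{ij}^2=w_{ii}$,
$$\sum_j\operatorname{var}(w_{ij})=P_{ii}-(P^2)_{ii}=\Big(1-\frac1n\Big)(\lambda-\lambda^2).$$
The column sums are the same by symmetry, so Lemma 3 gives
$$\rho=\lambda-\frac{\lambda(1-\lambda)}n.$$
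This value can also be derived from the two-dimensional reduction in [8]. By (5), for each $n$ we can choose $p$ to obtain any $\lambda\in(0,1)$. No smaller function of $\lambda$ alone can therefore replace the upper bound in Theorem 6.

On the cycle with fixed $p$, symmetry gives $\sigma_j(\{\lambda,-\lambda\})\ge1/n$. Every column sum of $K(r)$ is then at least
$$\delta\int\frac{1-s^2}{r-s^2}\,d\sigma_j\ge\frac{\delta(1-\lambda^2)}{n(r-\lambda^2)}.$$
Hence $\rho-\lambda^2\ge\delta(1-\lambda^2)/n$. Since $1-\lambda$ is of order $n^{-2}$, the exponent $3/2$ in Theorem 8 is optimal.

### B. Link-Dependent Probabilities

The general setup of [5] allows a separate probability for each directed link. Theorem 6 is false in that generality.

We use the Kautz digraph. Its $n=3\cdot2^{L-1}$ nodes are the words of length $L$ over three letters with no two consecutive letters equal. Node $s_1\cdots s_L$ listens with a fixed probability $p\in(0,1)$ to each of the two nodes $s_2\cdots s_Ls$. The $0$–$1$ matrix $H$ of these links has row and column sums $2$, and $H^{L-1}+H^L=\mathbf 1\mathbf 1^T$. Its nontrivial eigenvalues thus lie in $\{0,-1\}$. Since $P=MI+\mu H$ with $M=1-2\mu>\mu$, we have $\lambda\le M$.

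Put $\theta=(M+\sqrt2\mu)^2$. Then $1>\theta>1-2(2-\sqrt2)\mu>M$. Fix $r\in(M,\theta)$. The vector $H^te_j$ has nonnegative integer entries with sum $2^t$, so $\|H^te_j\|_2^2\ge2^t$. Dropping nonnegative cross terms and using Cauchy–Schwarz, we get
$$\|P^ke_j\|_2^2\ge\sum_{t=0}^k\binom kt^2M^{2(k-t)}\mu^{2t}2^t\ge\frac{\theta^k}{k+1}.$$

Let $v_t=\|P^te_j\|_2^2-1/n$. Then $\sum_iV_i(P^te_j)=v_t-v_{t+1}\ge0$ and $v_t\to0$. Hence
$$\sum_iK_{ij}(r)\ge\delta\sum_{t\ge k}r^{-t-1}(v_t-v_{t+1})\ge\delta r^{-k}\Big(\frac{\theta^k}{k+1}-\frac1n\Big).$$
Choosing first $k$ and then $L$ large makes every column sum exceed one.

The proof of Lemma 3 uses only independent rows and connectivity, so it applies here and gives $\rho\ge r>\lambda$. Spectral radii are continuous in the probabilities. The inequality $\rho>\lambda$ therefore persists when each missing reverse link receives a sufficiently small positive probability. On the resulting undirected graph, $R$ has a strictly smaller gap than $Q$.

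## VI. Conclusions and Future Work

For equal-neighbor consensus with independent links and receiver-dependent probabilities in $(0,1)$, all Kronecker moments of the weight matrix have the same spectral gap on every connected graph. One eigenvalue of an explicit $n\times n$ matrix thus determines the mean-square decay exponent within a factor of two. It determines the exponent to leading order on slowly mixing networks with bounded degrees and probabilities bounded away from zero.

Two extensions remain open. The counterexample in Section V-B uses very asymmetric probabilities, and we do not know whether the identity holds when the two directions of each edge have the same probability. We also do not know whether it holds when the two directions fail together, since the rows of $W_k$ are then dependent and (16) no longer applies.

## Appendix: Proof of the Bounds (11)

Let $d\ge2$, and keep the notation of the proof of Lemma 2. Let $B\sim\mathrm{Bin}(d-2,p)$, and let $X$ be $B$ plus an independent Bernoulli$(p)$ variable. Put
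$$u=\frac1{2+B},\qquad v=\frac1{3+B},\qquad Z=\frac1{2+X},\qquad\nu=\mathbb E\frac1{1+X}.$$
Then $u=v(1+u)$ and $\ell=q\nu$. Conditioning on one or two links gives
$$\mu=p\,\mathbb EZ=p(q\,\mathbb Eu+p\,\mathbb Ev),\qquad\alpha+\beta=p\,\mathbb EZ^2,$$
$$\alpha=pq\,\mathbb Eu^2,\qquad\beta=p^2\,\mathbb Ev^2.$$
We use Chebyshev's association inequality: two monotone functions of one random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if in opposite directions.

*Upper bound.* We have $Z^2=(1+X)^{-1}(Z-Z^2)$, and both factors are nonincreasing in $X\ge0$. Hence
$$\alpha+\beta\ge\nu(\mu-\alpha-\beta).$$
Also, $2u\ge1/(1+X)$, so
$$\mathbb Eu^2\ge\mathbb E[v^2(1+2u)]\ge(1+2\mathbb Eu)\,\mathbb Ev^2\ge(1+\nu)\,\mathbb Ev^2.$$
Thus $(1+\nu)\beta\le p\alpha/q$. Combining the two inequalities,
$$\nu(\mu-\alpha)\le\alpha+(1+\nu)\beta\le\alpha/q.$$
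This says that $\ell(1-a)\le a$. Since $b(1-\ell)=1-2a$, it follows that $b\le1/(1+\ell)$.

*Lower bound.* For every integer $s$, we have $\Pr(1+B=s)=s\Pr(X=s)/((d-1)p)$. Consequently,
$$\frac{\mathbb E[uv]}{\mathbb Ev}=\mathbb E\Big[\frac1{1+X}\cdot\frac X{2+X}\Big]\Big/\,\mathbb E\Big[\frac X{2+X}\Big]\le\nu.$$
Since $u=v+uv$, we obtain $\mu=p(\mathbb Ev+q\,\mathbb E[uv])\le p(1+\ell)\,\mathbb Ev$. Jensen's inequality now gives $\mu^2\le(1+\ell)^2\beta$, that is, $b\ge(1+\ell)^{-2}$. ∎
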